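# Universal Dynamics of Windowed Reweighting in Image Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic Guided Variational Decomposition (PGVD) alternates a weighted quadratic cartoon–texture solve with maximum likelihood estimation of the weights on windows of radius $N$. We show that for every $N\ge1$ this iteration can follow an arbitrary dynamical system. Given a continuous vector field on a compact set and a tolerance, we construct an open set of images with the following property. For every sufficiently small safeguard parameter, an affine read-out of the iterates started from the data performs, after a transient, Euler steps of that field within the tolerance, whenever it lies in the set. The same images work for all damping sequences with divergent sum. In particular, PGVD can fail to converge, and damping does not repair it. An analogous statement holds for space-discrete Perona–Malik diffusion with a fidelity term and a window-averaged squared gradient. In contrast, the iteration always converges if $N=0$, or if the weights are averaged over the window a second time.

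## 1. Introduction

Cartoon–texture decomposition splits an image $f\in\mathbb R^n$ into a piecewise smooth part $c$ and an oscillating part $-\nabla^\top\xi$. Lanza, Morigi, Wen and Yang [11] compute it by minimizing
$$
\tfrac12\|c-\nabla^\top\xi-f\|_2^2+\tfrac{\lambda_1}2\|\nabla c\|_{W_1}^2+\tfrac{\lambda_2}2\|\xi\|_{W_2}^2 ,\tag{1.1}
$$
with diagonal weights $W_1,W_2$ that are recomputed from the current solution. In their training-free method, PGVD, each weight is the reciprocal of a variance estimated on a $(2N+1)\times(2N+1)$ window. The same statistical principle underlies a family of space-variant imaging models [20].

Such a method defines a decomposition only if the alternation settles down. The analysis in [11] treats network-generated weights under a contraction hypothesis, and does not address PGVD. Convergence is plausible, because PGVD closely resembles iteratively reweighted least squares (IRLS), which decreases an energy at every step.

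We prove that a $3\times3$ window already destroys this structure: the image can program the iteration to follow any prescribed flow. Our contributions are the following.

- **Universality.** Fix $N\ge1$ and $\lambda_1,\lambda_2>0$. Every continuous vector field on a compact set is realized by PGVD, to any tolerance, on an open set of images and for all sufficiently small safeguard parameters (Theorem 5.1). The iteration starts from $(c,\xi)=(f,0)$, and the estimate has no final time.
- **Nonconvergence.** For small safeguard parameters, there is an open set of images on which PGVD fails to converge under every damping sequence with divergent sum (Corollary 5.2).
- **Denoising and diffusion.** These conclusions also hold for the one-weight denoising iteration and for the associated regularized Perona–Malik equation.
- **A sharp boundary and a remedy.** For $N=0$, PGVD always converges. For any $N$, one additional box filter on the weights gives convergence for all images, parameters and starting points (Theorem 5.3).

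The constructed images are finely tuned. The simulated motion is small compared with their dynamic range, although it does not shrink with the safeguard parameter. Our results concern what can be guaranteed, and make no claim about typical photographs.

Section 2 discusses earlier work, and Section 3 specifies the iteration. Section 4 builds a programmable lattice inside an image. Section 5 contains the main theorems, and Section 6 concludes. The longer proofs are in Appendix A.

## 2. Related Work

When each weight depends only on the gradient at its own pixel, reweighting is a majorization–minimization method. This underlies the convergence theory of lagged diffusivity [4] and IRLS [6]. The principle extends to overlapping groups [5]. Theorem 5.3 applies it to an energy of the type studied by Braides and Dal Maso [3], and its proof uses no new technique.

For weights that depend on a neighborhood, existence of fixed points and convergence under contraction conditions are studied in [11, 12, 19]. Recent work analyzes iterated graph Laplacian regularization [2], or obtains contractions from denoisers guided by a reference image [22]. It is also known that neighborhood-based operators may have nonsymmetric Jacobians and hence no natural objective [9, 21]. That alone does not rule out convergence. We know of no earlier convergence proof or counterexample for PGVD.

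The PGVD weight is the rational diffusivity of Perona and Malik [17]. Nordström added a fidelity term to their equation [16], and averaging the squared gradient goes back to Nitzberg and Shiota [15].

Our proof borrows several ideas from dynamics. Poláčik [18] and Vakulenko [23] realized prescribed vector fields inside dissipative equations. Weakly coupled cusp points lead to the canonical neural model of Hoppensteadt and Izhikevich [10], and recurrent networks approximate flows [8]. The new step is to realize that model, with arbitrary *directed* couplings on a planar lattice, inside a fixed imaging algorithm whose only free input is the image.

## 3. The PGVD iteration

Images are defined on a rectangle in $\mathbb Z^2$, and
$$(\nabla c)_z=(c_{z+e_1}-c_z,\ c_{z+e_2}-c_z).$$
On the last row and column one may repeat the previous difference, as in [11], or use zero. Let $B_z$ be the window $z+[-N,N]^2$ intersected with the image, and let $Z=(2N+1)^2$. For a vector field $p$ and a safeguard parameter $\epsilon>0$, set
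$$
\omega_z(p)=\Big(\epsilon+\frac1{2Z}\sum_{j\in B_z}|p_j|^2\Big)^{-1}.\tag{3.1}
$$
Given $(c,\xi)$, both entries of $W_1$ at pixel $z$ equal $\omega_z(\nabla c)$, and both entries of $W_2$ equal $\omega_z(\xi)$. This is the explicit update rule of [11]. Remark 5.4 treats weights normalized by their maximum.

The quadratic part of (1.1) vanishes only if $\xi=0$ and $c=0$. Hence (1.1) has a unique minimizer $\mathcal T(c,\xi)$. We study
$$
(c^{k+1},\xi^{k+1})=(1-\theta_k)(c^k,\xi^k)+\theta_k\mathcal T(c^k,\xi^k),\qquad (c^0,\xi^0)=(f,0).\tag{3.2}
$$
The damping sequence is *admissible* if $0<\theta_k\le1$ and $\sum_k\theta_k=\infty$. PGVD is the case $\theta_k\equiv1$. The value $c^0=f$ is prescribed in [11], and we take $\xi^0=0$ as in its network algorithms.

The *one-weight iteration* minimizes (1.1) with $\xi$ fixed at zero. Its continuous-time counterpart is the regularized Perona–Malik equation
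$$
\dot c=f-c-\lambda_1\nabla^\top W_1(c)\nabla c,\qquad c(0)=f.\tag{3.3}
$$

For images $u,v$ we write
$$Q_z(u,v)=\sum_{j\in B_z}\langle(\nabla u)_j,(\nabla v)_j\rangle,\qquad Q_z(u)=Q_z(u,u).$$
Away from the boundary, $Q_z$ involves exactly the pixels of $z+V$, where
$$V=[-N,N+1]^2\setminus\{(N+1,N+1)\}.$$

## 4. Weakly coupled cell framework

In this section $N\ge1$. Strong edges will make all cartoon weights small, except at isolated pixels that we call *cells*.

### 4.1. A single cell

The *core* of a cell $z$ is $\{z,z+e_1,z+e_2\}$. Let $\phi_z$ equal $\frac38(2,-1,-1)$ on the core and zero elsewhere. Then $Q_z(\phi_z)=\frac92$, and $\phi_z$ is an eigenvector, with eigenvalue $3$, of the Laplacian formed by the two differences at $z$.

Suppose for the moment that $\xi=0$ and that $\lambda_1W_1$ vanishes except at $z$, where it equals $1/Q_z(c)$. Let $v^*-\frac12\phi_z$ be constant on the core, with $Q_z(v^*)=\frac32$ and $Q_z(v^*,\phi_z)=\frac94$. For $f=v^*+\phi_z$, the iterates have the form $c=v^*+y\phi_z$, and
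$$Q_z(c)=\tfrac32+\tfrac92(y+y^2),\qquad \big(1+3/Q_z(c)\big)\big(\tfrac12+y^+\big)=\tfrac32 .$$
Therefore
$$
y^+=g(y):=y-\frac{y^3}{1+y+y^2},\qquad y^0=1.\tag{4.1}
$$
The iterates approach $0$, where the restoring force is only cubic. Arbitrarily weak interactions between cells can then govern the long-time motion.

### 4.2. A lattice of cells

Set
$$a_1=(N+2,-N-1),\qquad a_2=(1,N+2),\qquad a_3=(-N-2,-1).$$
Let $\Lambda$ be the lattice generated by $a_2-a_3=(N+3,N+3)$ and $a_1-a_3=(2N+4,-N)$, and let $\Gamma=\Lambda\cup(\Lambda+a_1)$. Joining each $z\in\Lambda$ to $z+a_1,z+a_2,z+a_3$ makes $\Gamma$ a hexagonal lattice graph.

**Lemma 4.1 (Geometry).** *Let $S\subset\Gamma$ be finite and $\Omega=S+V$. Let $G$ be a diagonal weight that vanishes on $S$ and is positive elsewhere, and set $\psi_j=\nabla^\top G\nabla\phi_j$ for $j\in S$.*

1. *A pixel $z$ satisfies $z+V\subset\Omega$ if and only if $z\in S$.*
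2. *For $z\in\Gamma$, the set $z+V$ meets no other core. It contains a private pixel $p_z$, which belongs to no other $j+V$ with $j\in\Gamma$. This pixel is neither in nor adjacent to the core, and occurs in exactly one difference in $Q_z$.*
3. *For distinct $z,j\in S$, the image $\psi_j$ vanishes on the core of $z$. It vanishes on all of $z+V$ unless $z$ and $j$ are adjacent in $\Gamma$.*
4. *The functionals $v\mapsto Q_z(v,\psi_j)$, indexed by the ordered adjacent pairs in $S$, are linearly independent. They involve no core pixel and no private pixel.*

Part 4 is the source of nonvariational behavior. The influence of $j$ on $z$ can be chosen independently of the influence of $z$ on $j$.

### 4.3. The limiting system

A *lattice system* is an equation
$$
\dot Y_z=\mu_z+\sum_{j\in S}J_{zj}Y_j-Y_z^3,\qquad z\in S,\tag{4.2}
$$
where $S\subset\Gamma$ is finite and $J_{zj}=0$ unless $z=j$ or $z,j$ are adjacent. Its time variable is $\tau$. A continuous, piecewise $C^1$ curve $Y$ is a *$(C_0,\tau_0,\varrho)$-solution* if:

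- **(a)** its right derivative satisfies each equation in (4.2) with error at most $\varrho$, for all $\tau\ge\tau_0$;
- **(b)** $|Y_z-Y_j|\le C_0$ and $Y_z\ge(5\tau)^{-1/2}-C_0$ for all $z,j\in S$ and $\tau_0\le\tau\le1/C_0$.

Condition (b) records the initialization $c^0=f$. On the scale of (4.2), all cells arrive together from $+\infty$.

**Proposition 4.2 (Realization by an image).** *Fix $\lambda_1,\lambda_2>0$ and a lattice system. There is $C_0$ such that, for all $\tau_0\in(0,1/C_0)$ and $\varrho>0$, there exist an open ball $\mathcal U$ of images, numbers $\epsilon_0>0$ and $h\in(0,\varrho)$, and an affine map $\mathcal Y:\mathbb R^n\to\mathbb R^S$ with the following property.*

*For every $f\in\mathcal U$, $\epsilon\in(0,\epsilon_0]$ and admissible damping sequence, the piecewise linear curve defined by*
$$Y(\tau_k)=\mathcal Y(c^k),\qquad \tau_k=h\sum_{i<k}\theta_i,$$
*is a $(C_0,\tau_0,\varrho)$-solution. The same holds for the one-weight iteration, and for $Y(\tau)=\mathcal Y(c(\tau/(3h)))$ when $c$ solves (3.3). The coordinate $\mathcal Y_z$ depends only on the core of $z$.*

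**Proposition 4.3 (Programming the lattice).** *Let $K\subset\mathbb R^d$ be compact, $F:K\to\mathbb R^d$ continuous, $X_0\in K$ and $\eta>0$. There are a lattice system, a list $x$ of $d$ of its coordinates, and $\tau_1>0$ with the following property. For every $C_0$, if $\tau_0$ and $\varrho$ are small enough, then along every $(C_0,\tau_0,\varrho)$-solution the curve $X=X_0+x$ satisfies*
$$|X-X_0|\le\eta\ \text{ on }[2\tau_1,3\tau_1],\qquad |\dot X-F(X)|\le\eta\ \text{ whenever }\tau\ge2\tau_1\text{ and }X(\tau)\in K.$$

## 5. Convergence Analysis for PGVD

### 5.1. Universality and nonconvergence

**Theorem 5.1 (Universality).** *Let $N\ge1$ and $\lambda_1,\lambda_2>0$. Let $K\subset\mathbb R^d$ be compact, $F:K\to\mathbb R^d$ continuous, $X_0\in K$ and $\eta>0$. There exist an image size, an open ball $\mathcal U$ of images, numbers $\epsilon_0>0$ and $h\in(0,\eta)$, and an affine map $\mathcal X:\mathbb R^n\to\mathbb R^d$ depending on $3d$ pixels, with the following property.*

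*For every $f\in\mathcal U$, $\epsilon\in(0,\epsilon_0]$ and admissible damping sequence,* *there is $k_0$ such that $X^k=\mathcal X(c^k)$ satisfies $|X^{k_0}-X_0|\le\eta$ and*
$$
X^{k+1}=X^k+h\theta_k\big(F(X^k)+e^k\big),\qquad |e^k|\le\eta,\tag{5.1}
$$
*for all $k\ge k_0$ with $X^k\in K$.*

*The same holds for the one-weight iteration. For (3.3), the curve $X=\mathcal X(c)$ is within $\eta$ of $X_0$ at some time, after which $|\dot X-3hF(X)|\le3h\eta$ whenever $X\in K$.*

*Proof.* Take the system of Proposition 4.3 and its constant $C_0$ from Proposition 4.2. Choose $\tau_0$ and $\varrho<\min(\eta,\tau_1)$ as Proposition 4.3 requires, and apply Proposition 4.2. Since $h<\tau_1$, some iteration time lies in $[2\tau_1,3\tau_1]$. The right derivative of $X$ at the $k$th iteration time is $(X^{k+1}-X^k)/(h\theta_k)$, which gives (5.1). The other two cases follow in the same way. ∎

**Corollary 5.2 (Persistent motion).** *Suppose also that $F$ is Lipschitz and $K=\{\Psi\le0\}$, where $\Psi\in C^1$, $\Psi(X_0)<0$, and $\langle\nabla\Psi,F\rangle<0$ on $\{\Psi=0\}$. If $\eta$ is small enough, the read-out stays in $K$ forever after the transient. If moreover $F$ has no zero in $K$, the cartoons do not converge.*

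*In particular, for every $N\ge1$ and $\lambda_1,\lambda_2>0$, there is an open set of images on which, for all sufficiently small $\epsilon$, neither (3.3) nor any admissibly damped version of the two iterations converges.*

*Proof.* For small $\eta$, a step (5.1) decreases $\Psi$ in a fixed collar of $\partial K$, and is too short to cross that collar. Thus $K$ is invariant.

Take $\eta<\frac12\min_K|F|$. If $X^k\to\bar X$, then $\langle F(\bar X),X^k\rangle$ eventually increases by at least a fixed multiple of $\theta_k$ at each step. This contradicts $\sum\theta_k=\infty$. The continuous-time argument is identical.

For the last assertion, use $F(X)=(1-|X|^2)X+X^\perp$ on the annulus $\frac12\le|X|\le2$. ∎

In this setting, Gronwall's inequality shows that on every later interval of simulated length $T$, the read-out is within $O_T(\eta)$ of a true trajectory. One may take, for example, the Lorenz system in an absorbing ellipsoid.

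### 5.2. An unconditionally convergent rule

Average the weights once more:
$$
\widetilde\omega_z(p)=\frac1Z\sum_{j\in B_z}\omega_j(p).\tag{5.2}
$$

**Theorem 5.3 (Convergence and dichotomy).** *Let $N\ge0$ and $\lambda_1,\lambda_2,\epsilon>0$. With the weights (5.2), iteration (3.2) converges to a fixed point for every image, starting point and admissible damping sequence.*

*Consequently, the original PGVD iteration with radius $N$ converges for all images and all positive parameters if and only if $N=0$.*

**Remark 5.4 (Normalized weights).** The probabilistic derivation in [11] also suggests dividing each $W_i$ by its largest entry. Theorem 5.1 and Corollary 5.2 hold for this version of (3.2) when $\lambda_1>4$, $\epsilon$ is sufficiently small, and $\lambda_2\ge C\epsilon^{-1/2}$, where $C$ depends on the constructed image. See Appendix A.5.

## 6. Conclusion

Local variance estimation makes a quadratic decomposition method capable of approximating any finite-dimensional flow, once the safeguard parameter is small. The mechanism is that a window can register the motion of a neighboring structure without an equal reaction. It survives damping, removal of the texture component, and passage to continuous-time diffusion. A second averaging restores an energy and guarantees convergence.

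It remains open whether nonconvergence occurs on eight-bit images, and whether its amplitude can be comparable to the image range.

## Appendix A. Proofs and technical estimates

### A.1. Proof of Lemma 4.1

Write pixels as $(x,y)$. The points of $\Gamma$ lie on the diagonals
$$x-y\equiv0\quad\text{or}\quad x-y\equiv-N-1\pmod{3N+4}.$$
Consecutive points on a diagonal differ by $(N+3,N+3)$. Seen from a point of $\Lambda$, the configuration is $\Gamma$; seen from a point of $\Lambda+a_1$, it is $-\Gamma$.

*Private pixels.* Inspection of these diagonals shows that the square $[-2N-1,0]\times[0,2N+1]$ meets $\Gamma$ only at the origin. We may therefore take $p_z=z+(-N,N+1)$ for $z\in\Lambda$, and $p_z=z+(N+1,-N)$ otherwise.

*Part 1.* For $z\in\Gamma\setminus S$, we have $p_z\notin\Omega$. For the remaining pixels, consider
$$O=\{(N+2,1),\ (N+3,1),\ (N+3,2),\ (N+4,2)\}.$$
The set $O-V$ is the rectangle $[1,2N+4]\times[-N,N+2]$ without its corners $(1,-N)$, $(1,N+2)$ and $(2N+4,-N)$. It contains no point of $\Gamma$, so $O+\Lambda$ is disjoint from $\Omega$.

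The $\Lambda$-translates of the convex hexagon with vertices
$$0,\quad a_1,\quad (2N+4,-N),\quad (2N+5,2),\quad (N+3,N+3),\quad a_2$$
tile the plane. Its vertices belong to $\Gamma$, and all its other integer points belong to $O-V$. Hence $z+V$ meets $O+\Lambda$ whenever $z\notin\Gamma$.

*Parts 2 and 3.* The support of $\psi_j$ lies in the core and its neighbors, hence in $j+[-1,2]^2$. It can meet $z+V$ only if $j-z\in[-N-2,N+2]^2$. This square meets $\Gamma$ in $0,a_1,a_2,a_3$, and the cores at $\pm a_i$ miss $V$.

Outside the core, $\psi_0$ is nonzero at each of $(-1,0)$, $(0,-1)$, $(2,0)$, $(0,2)$, $(1,-1)$, $(-1,1)$ and $(1,1)$. This gives the following exact supports. Starred pixels occur only for $N\ge2$.

| Neighbor $j$ | Support of $Q_0(\cdot,\psi_j)$ | Support of $Q_j(\cdot,\psi_0)$ |
|---|---|---|
| $a_1$ | $(N,-N),\ (N+1,-N)$ | $(2,-1),\ (2,0)$ |
| $a_2$ | $(1,N),\ (1,N+1),\ (2,N)^*,\ (2,N+1)^*$ | $(0,2),\ (0,3),\ (1,2),\ (-1,2)^*$ |
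| $a_3$ | $(-N,-1),\ (1-N,-1),\ (-N,0),\ (-N,-2)^*$ | $(-2,0),\ (-1,0),\ (-2,1)^*,\ (-1,1)^*$ |

Each support avoids the core and the private pixel of the cell whose form $Q$ is used. It also avoids all other cores and private pixels, because that form does not involve them. This completes parts 2 and 3.

*Part 4.* The three rows of the table are disjoint. All entries lie in $[-N-1,N+1]\times[-N,N+2]$ and satisfy $-N-2\le x+y\le N+3$. The only nonzero vectors of $\Lambda$ in $[-2N-2,2N+2]^2$ are $\pm(N+3,N+3)$, and these change $x+y$ by $\pm(2N+6)$. Thus functionals on different edges of $\Gamma$ have disjoint supports. The two functionals on one edge have different nonempty supports, so they are not proportional. ∎

### A.2. Proof of Proposition 4.2

Divide $f,c,\xi$ by $(2Z\lambda_1)^{1/2}$. The entries of $\lambda_1W_1$ become $1/(\epsilon/\lambda_1+Q_z(c))$.

The substitution $Y(\tau)=s^{-1}\widetilde Y(\tau/s^2)$ replaces $(J,\mu)$ by $(s^2J,s^3\mu)$, and preserves the form of (a) and (b). We may therefore assume that $J$ is as small as needed.

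Below, $\delta>0$ is a small parameter. Constants are independent of $\delta$ and of the damping sequence. We first treat $\epsilon=0$ and $\xi=0$.

**Step 1: the image.** Take a rectangle containing $\Omega$ with a margin of $2N+3$ pixels. Define $\chi=0$ on $\Omega$ and $\chi(x,y)=2+(-1)^{x+y}$ elsewhere. By Lemma 4.1, $Q_z(\chi)>0$ exactly when $z\notin S$. Set $G_z=1/Q_z(\chi)$ there, and $G_z=0$ on $S$.

Write $c=\chi/\delta+v$. The weighted Laplacian splits as $L_S(v)+L_W(v)$, with weights
$$\frac1{Q_z(v)}\quad(z\in S),\qquad\qquad \frac{\delta^2}{Q_z(\chi+\delta v)}\quad(z\notin S),$$
respectively. Put $q(v)=\delta^{-2}L_W(v)\chi$. For $f=\chi/\delta+\tilde f$, an undamped step $v\mapsto v^+$ is
$$
\big(I+L_S(v)+L_W(v)\big)v^++\delta q(v)=\tilde f.\tag{A.1}
$$

Given numbers $\nu_z$, to be fixed in (A.7), we choose $v^*$ so that $v^*-\frac12\phi_z$ is constant on each core and
$$
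Q_z(v^*,\psi_j)=-\tfrac94J_{zj}\ \ (j\ne z),\qquad Q_z(v^*,\phi_z)=\tfrac94+\delta^2\nu_z,\qquad Q_z(v^*)=\tfrac32.\tag{A.2}
$$
This is done in three stages, starting from zero values.

1. By Lemma 4.1(4), the first equations can be solved with values of size $O(\|J\|)$ away from the cores and private pixels.
2. The constant on each core solves the second equation, because $Q_z(\mathbf 1_{\rm core},\phi_z)=-\frac34$.
3. The differences not involving $p_z$ now contribute $\frac98+O(\|J\|+\delta^2)<\frac32$ to $Q_z(v^*)$. The value at $p_z$ supplies the remainder.

Later stages do not affect earlier equations. Taking the positive root in the last stage gives $v^*=v_0^*+O(\delta^2)$, where $v_0^*$ is independent of $\delta$ and $\nu$. Define
$$
\tilde f=\big(I+L_S(v^*)+L_W(v^*)\big)v^*+\delta q(v^*)+3\delta^3\sum_{z\in S}\mu_z\phi_z .
$$
Then $\tilde f=v^*+\sum_z\phi_z+O(\delta)$.

**Step 2: one iteration.** Let $P$ be the orthogonal projection onto the complement of the $\phi_z$. Write
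$$v=v^*+\sum_{z\in S}y_z\phi_z+\zeta,\qquad \zeta=P\zeta .$$
We use the maximum norm for $y$ and the Euclidean norm for images. We have
$$
Q_z(v)=\tfrac32+\tfrac92(y_z+y_z^2)+2\delta^2\nu_zy_z+2Q_z(v^*,\zeta)+O(\|y\|\|\zeta\|+\|\zeta\|^2).\tag{A.3}
$$
Work in the region $\|y\|\le2$, $\|\zeta\|\le r_0$, with $r_0$ fixed so small that $Q_z(v)\ge\frac14$ for $z\in S$.

Since $\|(I+L_S+L_W)^{-1}\|\le1$, equation (A.1) gives
$$\|v^+-v^*\|\le C(\|y\|+\|\zeta\|+\delta^3).$$
No difference is nonzero for both $\chi$ and $\phi_z$. Hence $Q_j(\chi,\phi_z)=0$ for every pixel $j$, and
$$q(v)-q(v^*)=O(\delta\|\zeta\|+\delta^2\|y\|).$$
Also, $L_W(v)=\delta^2\nabla^\top G\nabla+O(\delta^3)$, with Lipschitz constant $O(\delta^3)$ in $v$. Consequently
$$
\begin{aligned}
\rho&:=L_W(v)v^+-L_W(v^*)v^*+\delta\big(q(v)-q(v^*)\big)\\
&=\delta^2\nabla^\top G\nabla(v^+-v^*)+O(\delta^3\|y\|+\delta\|\zeta\|+\delta^4).
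\end{aligned}
$$
Projecting (A.1) gives the exact identities
$$
\Big(1+\frac3{Q_z(v)}\Big)\Big(\frac12+y_z^+\Big)=\frac32+3\delta^3\mu_z-\frac{\langle\rho,\phi_z\rangle}{\|\phi_z\|^2},\qquad (I+L_S(v))\zeta^+=-P\rho .\tag{A.4}
$$
Together with (A.3), they imply
$$
|y_z^+-g(y_z)|\le C(\|\zeta\|+\delta^2\|y\|+\delta^3),\qquad \|\zeta^+\|\le C(\delta\|\zeta\|+\delta^2\|y\|+\delta^4).\tag{A.5}
$$

Now suppose that $y=O(\delta)$ and $\zeta=O(\delta^3)$. Then $y^+-y=O(\delta^3)$ and $\rho=\delta^2\sum_jy_j\psi_j+O(\delta^4)$. Define
$$D_j=-(I+L_S(v^*))^{-1}P\psi_j,\qquad Dy=\sum_jy_jD_j,\qquad b_z=\frac{\langle\psi_z,\phi_z\rangle}{3\|\phi_z\|^2}.$$
These are independent of $\delta$ and $\nu$. Expanding (A.4) yields
$$
\begin{aligned}
y_z^+&=y_z-y_z^3+\tfrac49Q_z(v^*,\zeta)+\delta^2\big(\tfrac49\nu_z-b_z\big)y_z+\delta^3\mu_z+O(\delta^4),\\
\zeta^+&=\delta^2Dy+O(\delta^4).
\end{aligned}\tag{A.6}
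$$
The operators $P$ and $I+L_S$ act separately on each core, and as the identity elsewhere. By Lemma 4.1, $D_j=-\psi_j$ on $z+V$ for $j\ne z$. Thus $\frac49Q_z(v^*,D_j)=J_{zj}$ for $j\ne z$. Fix $\nu_z$ by
$$
\tfrac49\big(\nu_z+Q_z(v_0^*,D_z)\big)-b_z=J_{zz}.\tag{A.7}
$$

**Step 3: all iterations.** Allow arbitrary errors of norm at most $\delta^4$ in $v^0=\tilde f$ and in each $v^+$, before damping. Estimates (A.5) and (A.6) remain valid. Put $\vartheta_k=\sum_{i<k}\theta_i$.

The function in (4.1) satisfies $|g'|\le1$, and $|g(y)|\le|y|-|y|^3/12$ on $[-2,2]$. Since $s\mapsto s-\theta s^3/12$ increases on $[0,2]$, (A.5) gives
$$
\begin{aligned}
\|y^{k+1}\|&\le\|y^k\|-\tfrac{\theta_k}{12}\|y^k\|^3+C\theta_k(\|\zeta^k\|+\delta^2\|y^k\|+\delta^3),\\
\|\zeta^{k+1}\|&\le(1-\theta_k/2)\|\zeta^k\|+C\theta_k(\delta^2\|y^k\|+\delta^4).
\end{aligned}\tag{A.8}
$$
Set $M_k=\|y^k\|+B\|\zeta^k\|$, with a sufficiently large constant $B\ge2/r_0$. As long as $M_k\le2$, Young's inequality gives
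$$M_{k+1}\le M_k-\theta_k(c_1M_k^3-C\delta^3),\qquad c_1>0.$$
Initially $M_0=1+O(\delta)$. Whenever $c_1M_k^3\ge2C\delta^3$, the quantity $M_k^{-2}$ increases by at least $c_1\theta_k$; otherwise $M_{k+1}=O(\delta)$. Hence, for all $k$,
$$
M_k\le2,\qquad M_k\le C\big((1+\vartheta_k)^{-1/2}+\delta\big).\tag{A.9}
$$

Define $\mathcal Y=y/\delta$ and $h=\delta^2$.

*Proof of (b).* Let $\bar y^k$ be the damped orbit of (4.1), with $\bar y^0=1$. It stays in $(0,1]$. The inequality $(1-s)^{-2}\le1+4s$ on $[0,\frac13]$ shows that $(\bar y^k)^{-2}$ increases by at most $4\theta_k$ per step. Thus $\bar y^k\ge(1+4\vartheta_k)^{-1/2}$.

For $\vartheta_k\le2\delta^{-2}$, (A.9) gives $\sum_{i<k}\theta_iM_i\le C/\delta$. Summing the second line of (A.8) then gives $\sum_{i<k}\theta_i\|\zeta^i\|\le C\delta$. By (A.5) and $|g'|\le1$,
$$|y_z^k-\bar y^k|\le C\delta .$$
This proves (b) once $\delta^2\le\tau_0$, with $C_0\ge1$ independent of $\tau_0$ and $\varrho$.

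*Proof of (a).* Constants may now depend on $\tau_0$. By (A.9), $M_k=O(\delta)$ when $\delta^2\vartheta_k\ge\tau_0/4$. By (A.8), $\zeta^k=O(\delta^3)$ when $\delta^2\vartheta_k\ge\tau_0/2$. From then on (A.6) applies, and
$$\zeta^{k+1}-\delta^2Dy^{k+1}=(1-\theta_k)(\zeta^k-\delta^2Dy^k)+\theta_kO(\delta^4).$$
Therefore $\zeta^k=\delta^2Dy^k+O(\delta^4)$ when $\delta^2\vartheta_k\ge3\tau_0/4$. Substitution into (A.6) gives
$$Y_z^{k+1}=Y_z^k+h\theta_k\big(\mu_z+(JY^k)_z-(Y_z^k)^3+O(\delta)\big),$$
uniformly for all later $k$. These $Y^k$ are bounded and their increments are $O(\delta^2)$. So (a) holds for sufficiently small $\delta$, which we now fix.

**Step 4: the safeguard and the texture.** Let $f$ range over a small ball around the constructed image, and let $(c^+,\xi^+)=\mathcal T(c,\xi)$. Comparison with $(0,0)$ in (1.1) bounds the norm of the residual by $\|f\|$. The optimality conditions are
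$$\xi^+=(\lambda_2W_2)^{-1}\nabla(c^+-\nabla^\top\xi^+-f),\qquad c^+=(I+\lambda_1\nabla^\top W_1\nabla)^{-1}(f+\nabla^\top\xi^+).$$
The first gives $\|\xi^+\|\le C(\epsilon+\|\xi\|^2)$, where $C$ may now depend on $\delta$. For small $\epsilon$, induction yields $\|\xi^k\|\le2C\epsilon$ for all $k$.

On the compact set $\{M\le2\}$, every $Q_z(c)$ is positive. By continuity, for a small enough ball and small enough $\epsilon_0$, the second condition differs from the step (A.1) by at most $\delta^4$ on this set. Step 3 therefore applies inductively. The same argument covers the one-weight iteration.

**Step 5: continuous time.** Let $\vartheta$ be three times the time in (3.3). For $f$ and $\epsilon$ as in Step 4, shrinking their ranges if necessary,
$$\frac{dv}{d\vartheta}=\tfrac13(I+L_S(v))(v^+-v)+O(\delta^2\|v^+-v\|+\delta^4).$$
By (A.3), (A.5) and $L_S\succeq0$,
$$
\frac{dy_z}{d\vartheta}=-\frac{y_z^3}{1+3y_z+3y_z^2}+O(\|\zeta\|+\delta^2\|y\|+\delta^3),\qquad
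\frac{d\|\zeta\|}{d\vartheta}\le-\tfrac14\|\zeta\|+C(\delta^2\|y\|+\delta^4).
$$
These are the differential forms of (A.8), and they give (A.9) in the same way.

The leading scalar field is nonincreasing in $y_z$, so its flow is nonexpansive. Its orbit from $1$ is at least $(1+4\vartheta)^{-1/2}$. The proof of (b) thus applies with integrals in place of sums.

Once $y=O(\delta)$ and $\zeta=O(\delta^3)$, the difference $m=\zeta-\delta^2Dy$ satisfies $dm/d\vartheta=-\frac13(I+L_S)m+O(\delta^4)$. Also $\frac13(1+3/Q_z)=1+O(\delta)$, so $dy/d\vartheta=y^+-y+O(\delta^4)$. The proof of (a) applies as well. ∎

### A.3. Proof of Proposition 4.3

We use two standard facts.

- For a continuous nonpolynomial $\sigma$, the functions $\sigma(\langle w,x\rangle+b)$ span a dense subspace of the continuous functions on any compact set [13].
- Every finite planar graph of maximum degree three has a subdivision contained in the hexagonal lattice. Indeed, it is a minor of that lattice, and minors of maximum degree three are topological minors [7].

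**Step 1: a planar circuit.** Let $\sigma$ be the inverse of $s\mapsto s+s^3$. Approximate $F(X_0+x)+x^3$ within $\eta/3$ on $K-X_0$ by a network with one hidden layer and activation $\sigma$. Here the cube is taken coordinatewise.

Implement sums and copies by binary trees of affine nodes. Connect the $i$th output back to the input $x_i$, and attach an auxiliary leaf $s_i$ to $x_i$. All degrees can be kept at most three.

Draw this circuit in an annulus, with the inputs on a radial cut and all network wires running counterclockwise. Replace each crossing of signals $p,q$ by the usual planar crossover (compare [14]). It copies $p$ and $q$, forms and copies $p+q$, and outputs $(p+q)-p$ and $(p+q)-q$. Degrees remain at most three. The circuit remains acyclic when cut at the inputs, because the angle increases along its wires.

Embed a subdivision in $\Gamma$, letting each new node copy its predecessor. Number the nodes other than $x_i,s_i$ in topological order. Node $l$ has an affine input $I_l$, depending on adjacent earlier nodes and adjacent $x_i$. Define its value $U_l(x)$ by
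$$U_l+\gamma_lU_l^3=I_l .$$
Take $\gamma_l=1$ at the hidden nodes, and a common small positive value at the affine nodes. The maps $U_l$ are smooth and globally Lipschitz. For a sufficiently small common value, the vector $U_{\rm out}$ of the nodes feeding the $x_i$ satisfies
$$
|U_{\rm out}(x)-x^3-F(X_0+x)|\le2\eta/3\qquad(x\in K-X_0).\tag{A.10}
$$

**Step 2: the system.** For large $\kappa$, consider
$$
\dot x=u_{\rm out}-\kappa s-x^3,\qquad \dot s=-\kappa s-s^3,\qquad \dot u_l=\kappa(I_l-u_l-\gamma_lu_l^3).\tag{A.11}
$$
In the coordinates $x_i$, $s_i$ and $(\kappa\gamma_l)^{1/2}u_l$, this is a lattice system whose coefficients $J,\mu$ are $O(\kappa^{3/2})$. Unused lattice edges have coefficient zero.

Set $\tau_1=\kappa^{-1/2}$, and take a $(C_0,\tau_0,\varrho)$-solution with $\varrho\le1/\kappa$ and $\tau_0\le\tau_1/4$. In what follows, $C$ is independent of $\kappa$ and $C_0$.

The function $m=\|Y\|_\infty$ satisfies $\dot m\le C\kappa^{3/2}(1+m)-m^3$. Hence
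$$
m(\tau)\le(\tau-\tau_0)^{-1/2}+C\kappa^{3/4},\qquad |u(\tau)|\le C\big(\kappa(\tau-\tau_0)\big)^{-1/2}+C\kappa^{1/4}.\tag{A.12}
$$
The equation for $s$ then gives $\kappa|s|\le C/\kappa$ for $\tau\ge\tau_1$.

**Step 3: the initial point.** The difference $d_i=x_i-s_i$ satisfies
$$\dot d_i=(u_{\rm out})_i-(x_i^2+x_is_i+s_i^2)d_i+O(\varrho).$$
The coefficient in parentheses is at least $\frac34s_i^2$. By (b), $|d_i(\tau_0)|\le C_0$, and $\int_{\tau_0}^{\tau_1}s_i^2\,d\tau\to\infty$ as $\tau_0\to0$, uniformly over the solutions considered.

Choose $\tau_0$ so small that the initial value contributes at most $\kappa^{-1/4}$ to $|d_i|$ after time $\tau_1$. By (A.12), $\int_{\tau_0}^{3\tau_1}|u|\,d\tau\le C\kappa^{-1/4}$. Thus
$$|x|\le C\kappa^{-1/4}\qquad\text{on }[\tau_1,3\tau_1].$$

**Step 4: tracking.** For $\tau\ge\tau_1$ we have $|u|\le C\kappa^{1/4}$. The first equation of (A.11) then gives $|x|^3\le C\kappa^{1/4}$ and $|\dot x|\le C\kappa^{1/4}$.

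Put $E_l=|u_l-U_l(x)|$. Since cubing is increasing, almost everywhere
$$\dot E_l\le-\kappa E_l+C\kappa\sum_{j<l}E_j+C\kappa^{1/4},\qquad E_l(\tau_1)\le C\kappa^{1/4}.$$
This triangular system gives $E_l\le C\kappa^{-3/4}$ for all $\tau\ge2\tau_1$. Therefore
$$|\dot x-U_{\rm out}(x)+x^3|\le C\kappa^{-3/4}\qquad(\tau\ge2\tau_1).$$
Choose $\kappa$ large and use (A.10). This choice does not depend on $C_0$. ∎

### A.4. Proof of Theorem 5.3

For $x=(c,\xi)$, define
$$\mathcal E(x)=\tfrac12\|c-\nabla^\top\xi-f\|^2-\lambda_1\sum_z\log\omega_z(\nabla c)-\lambda_2\sum_z\log\omega_z(\xi).$$
This function is real analytic. Its sublevel sets are bounded, since the last sum bounds $\xi$ and the first term then bounds $c$.

The relation $j\in B_z$ is symmetric. By concavity of the logarithm, (1.1) with the weights (5.2) evaluated at $x^k$ is, up to a constant, a majorant of $\mathcal E$ tangent at $x^k$.

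Let $A_k$ be its Hessian and $x^k+d_k$ its minimizer. Then $\nabla\mathcal E(x^k)=-A_kd_k$, and
$$\mathcal E(x^k)-\mathcal E(x^{k+1})\ge\tfrac12\theta_k\,d_k^\top A_kd_k .$$
The iterates are thus bounded, and the $A_k$ are uniformly bounded and uniformly positive definite. For some $c_2>0$,
$$\mathcal E(x^k)-\mathcal E(x^{k+1})\ge c_2\|\nabla\mathcal E(x^k)\|\,\|x^{k+1}-x^k\|.$$
Moreover, equality of successive energies forces $x^{k+1}=x^k$.

Every bounded sequence with these two properties for a real analytic function converges [1]. Since $\sum\theta_k\|d_k\|^2<\infty$ and $\sum\theta_k=\infty$, the limit is a fixed point.

For $N=0$, the rules (3.1) and (5.2) coincide. Corollary 5.2 completes the dichotomy. ∎

### A.5. Proof of Remark 5.4

At $\epsilon=0$, the normalized entries of $\lambda_1W_1$ are $\lambda_1\min_jQ_j(c)/Q_z(c)$. In A.2, add one distant cell $z_0\in\Gamma$, without a coordinate $y_{z_0}$ or a forcing term. Let $v^*$ vanish on $z_0+V$ except at its private pixel, chosen so that $Q_{z_0}(v^*)=1/\lambda_1<\frac14$. The additional block of $L_S$ annihilates $v^*$.

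For small $r_0$ and $\delta$, the minimum is attained at $z_0$. All weights in A.2 are therefore multiplied by
$$\lambda_1Q_{z_0}(v)=1+2\lambda_1Q_{z_0}(v^*,\zeta)+O(\|\zeta\|^2).$$
This changes $\rho$ by $O(\delta\|\zeta\|)$, which was already allowed, and preserves (A.5). It adds a multiple of $Q_{z_0}(v^*,\zeta)$ to the first line of (A.6). That term vanishes at $\zeta=\delta^2Dy$, so Step 3 of A.2 is unchanged.

Finally, the texture estimate becomes $\|\xi^+\|\le C(1+\|\xi\|^2/\epsilon)/\lambda_2$. If $\lambda_2\ge2C\epsilon^{-1/2}$, then $\|\xi^k\|\le\sqrt\epsilon$ for all $k$, and Step 4 of A.2 applies. ∎

## References

1. P.-A. Absil, R. Mahony, B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim. 16 (2005).
2. S. Aleotti, D. Bianchi, F. Bossmann, M. Donatelli, P. Maurino, *Iterated graph Laplacian for image restoration problems*, arXiv:2607.17313 (2026).
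3. A. Braides, G. Dal Maso, *Non-local approximation of the Mumford–Shah functional*, Calc. Var. Partial Differential Equations 5 (1997).
4. T. F. Chan, P. Mulet, *On the convergence of the lagged diffusivity fixed point method in total variation image restoration*, SIAM J. Numer. Anal. 36 (1999).
5. P.-Y. Chen, I. W. Selesnick, *Group-sparse signal denoising: non-convex regularization, convex optimization*, IEEE Trans. Signal Process. 62 (2014).
6. I. Daubechies, R. DeVore, M. Fornasier, C. S. Güntürk, *Iteratively reweighted least squares minimization for sparse recovery*, Comm. Pure Appl. Math. 63 (2010).
7. R. Diestel, *Graph Theory*, 5th ed., Springer, 2017.
8. K. Funahashi, Y. Nakamura, *Approximation of dynamical systems by continuous time recurrent neural networks*, Neural Networks 6 (1993).
9. R. Gribonval, M. Nikolova, *A characterization of proximity operators*, J. Math. Imaging Vision 62 (2020).
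10. F. C. Hoppensteadt, E. M. Izhikevich, *Weakly Connected Neural Networks*, Springer, 1997.
11. A. Lanza, S. Morigi, Y. Wen, L. Yang, *Guided variational network for image decomposition*, arXiv:2601.04999 (2026).
12. F. Lenzen, J. Berger, *Solution-driven adaptive total variation regularization*, Proc. SSVM, 2015.
13. M. Leshno, V. Ya. Lin, A. Pinkus, S. Schocken, *Multilayer feedforward networks with a nonpolynomial activation function can approximate any function*, Neural Networks 6 (1993).
14. W. F. McColl, *Planar crossovers*, IEEE Trans. Comput. C-30 (1981).
15. M. Nitzberg, T. Shiota, *Nonlinear image filtering with edge and corner enhancement*, IEEE Trans. Pattern Anal. Mach. Intell. 14 (1992).
16. K. N. Nordström, *Biased anisotropic diffusion: a unified regularization and diffusion approach to edge detection*, Image Vision Comput. 8 (1990).
17. P. Perona, J. Malik, *Scale-space and edge detection using anisotropic diffusion*, IEEE Trans. Pattern Anal. Mach. Intell. 12 (1990).
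18. P. Poláčik, *High-dimensional ω-limit sets and chaos in scalar parabolic equations*, J. Differential Equations 119 (1995).
19. M. Pourya, E. Kobler, M. Unser, S. Neumayer, *DEALing with image reconstruction: deep attentive least squares*, Proc. ICML, 2025.
20. M. Pragliola, L. Calatroni, A. Lanza, F. Sgallari, *On and beyond total variation regularization in imaging: the role of space variance*, SIAM Rev. 65 (2023).
21. E. T. Reehorst, P. Schniter, *Regularization by denoising: clarifications and new interpretations*, IEEE Trans. Comput. Imaging 5 (2019).
22. A. Sinha, A. Banerjee, T. Mukherjee, K. N. Chaudhury, *Trainable nonexpansive denoisers for contractive image reconstruction*, arXiv:2607.23347 (2026).
23. S. A. Vakulenko, *Dissipative systems generating any structurally stable chaos*, Adv. Differential Equations 5 (2000).
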